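# Pointwise and Uniform Minimax Estimation of the Importance Weight under Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under continuous target shift, the importance weight solves an ill-posed integral equation with an unknown operator. Kim et al. (2024) bounded the $L^2$ error of a Tikhonov estimator for $k$-smooth densities and regularity $\beta\ge2$. In the same model, and for every $\beta\ge1+1/k$, we determine the minimax rate for estimating the weight at a point. The rate is a maximum of five terms and is sharp up to constants for every feature dimension and every ratio of sample sizes. An estimator that does not know $\beta$ attains it in the supremum norm up to one logarithmic factor. Although the norm is stronger, the bound is polynomially smaller than the earlier one under any tuning. Sections 2 and 3 give the model and the results. Section A proves the upper bounds, and Section B proves the lower bounds.

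## 1 INTRODUCTION

Consider features $\mathbf x\in[0,1]^p$ and a response $y\in[0,1]$. We observe $n$ independent pairs from a source density $p_s(\mathbf x,y)$ and, independently, $m$ unlabeled feature vectors from a target density $p_t(\mathbf x)$. Target shift means that $p_s(\mathbf x|y)=p_t(\mathbf x|y)$. Target risks are then source risks weighted by $w(y)=p_t(y)/p_s(y)$.

Theorem 1 of Kim et al. (2024) bounds the integrated squared error of their estimator of $w$, called ReTaSA. An integrated bound does not control the individual weights $\widehat w(y_i)$ used in training. Their bound also never falls below $n^{-1/2}$, however regular $w$ is, and it comes with no lower bound. We address all three points.

**Related Work.** Zhang et al. (2013) estimated continuous weights by distribution matching. Kim et al. (2024) obtained rates by adapting the instrumental regression analysis of Darolles et al. (2011). Liu & Guo (2026) prove the rate $n^{-\iota/(2\iota+2)}$ in a reproducing kernel norm. Their source condition of order $\iota$ refers to a kernel cross-covariance operator, so their model is different. Liu et al. (2026) give a uniform rate for a sieve estimator, assuming that the sieve matrices remain well conditioned as their dimension grows.

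In instrumental regression, Hall & Horowitz (2005) obtained optimal $L^2$ rates, and Babii (2020) gave uniform bounds for Tikhonov estimators. Optimal pointwise and uniform rates are known under conditions that tie the operator to a given basis (Breunig & Johannes, 2016; Chen & Christensen, 2018). We impose no such condition. The singular functions must be learned, and this changes the rate.

Our proofs use several established ideas. The third-order expansion in Lemma 2 follows Birgé & Massart (1995), Kerkyacharian & Picard (1996) and Robins et al. (2017). Galerkin inversion with an estimated operator appears in Efromovich & Koltchinskii (2001). We also use median amplification (Nemirovsky & Yudin, 1983), the selection rule of Lepski (1991), and the comparison of two random-sign mixtures as in Robins et al. (2009).

**Our Contributions.**

1. We strengthen the loss from $L^2$ to the supremum norm, improve the rate polynomially, and relax $\beta\ge2$ to $\beta\ge1+1/k$.
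2. We prove a lower bound that matches up to constants at a point, and up to a logarithm uniformly.
3. We show that adapting to $\beta$ costs at most a logarithm, whereas adapting to $k$ and $\beta$ together can cost a power of $n$.

## 2 THE INTEGRAL EQUATION & THE REGULARITY CLASS

Let $Tf=\mathbb E_s\{f(y)|\mathbf x\}$, with adjoint $T^*g=\mathbb E_s\{g(\mathbf x)|y\}$. The centered weight $\rho_0=w-1$ satisfies $T\rho_0=p_t(\mathbf x)/p_s(\mathbf x)-1$. Fix an integer $k\ge1$ and constants $M>1$ and $R>0$. We write $\|\cdot\|_{C^k}$ for the largest supremum norm of a derivative of order at most $k$.

**Assumption 1.** *The joint source density is $k$ times continuously differentiable, with $\|p_s\|_{C^k}\le M$ and $p_s\ge1/M$.*

**Assumption 2.** *We have $\rho_0=(T^*T)^{\beta/2}v_0$ for some $v_0$ with $\mathbb E_s\{v_0(y)^2\}\le R^2$.*

Let $\mathcal P(k,\beta)$ be the set of target shift models satisfying both assumptions. Assumption 2 describes a ball in the $\beta$-regularity space of Kim et al. Every identifiable model covered by their theorem lies in $\mathcal P(k,\beta)$ for some $M$ and $R$. For $\beta\ge1$ the weight has a continuous version, which we always use.

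**Definition 1.** *With $N=\min(n,m)$ and $\tau=1/(2k+1)$, let*

$$
r_{k,\beta}=\max\left\{N^{-\frac{\beta-\tau}{2\beta+2}},\ \ (nN)^{-\frac{\beta-\tau}{2\beta+4+p/k}},\ \ n^{-\frac{4k}{4k+p}\left(1-\frac\tau\beta\right)},\ \ n^{-\frac{k}{2k+1}},\ \ n^{-\frac{4k}{4k+p+1}}\right\}.\tag{1}
$$

## 3 THEORETICAL ANALYSIS

Fix $\bar\beta<\infty$. Estimators and constants may depend on $k,p,M,R,\bar\beta$. All statements hold once $N$ exceeds a constant, with no relation required between $n$ and $m$.

**Theorem 1.** *Let $1+1/k\le\beta\le\bar\beta$.*

*(i) For each $y_0\in[0,1]$ there is an estimator with*

$$\sup_{\mathcal P(k,\beta)}\mathbb P\{|\widehat w(y_0)-w(y_0)|>Cr_{k,\beta}\}\le0.1.$$

*(ii) There is an estimator, not depending on $\beta$, with*

$$\sup_{\mathcal P(k,\beta)}\mathbb P\{\|\widehat w-w\|_\infty>Cr_{k,\beta}\log N\}\le N^{-2}.$$

**Theorem 2.** *Fix $\beta\ge1+1/k$ and $y_0\in(0,1)$. There is $c>0$ such that*

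$$\inf_{\widehat w}\sup_{\mathcal P(k,\beta)}\mathbb P\{|\widehat w(y_0)-w(y_0)|\ge cr_{k,\beta}\}\ge1/3.$$

*This remains true when the supremum is restricted to models with $T$ injective.*

**Proposition 1.** *Let $p=12$ and $m=n$, so that $r_{1,4}=n^{-11/48}$ and $r_{2,2}=n^{-9/35}$. Over the union $\mathcal P(1,4)\cup\mathcal P(2,2)$, the lower bound of Theorem 2 holds with the polynomially slower rate $n^{-9/40}$.*

**Remark 1 (Comparison with ReTaSA).** With Tikhonov parameter $a$ and bandwidth $h$, the squared $L^2$ bound of Kim et al. is at least $a^2+a^{-2}\{n^{-1}+h^{2k}+(mh^p)^{-1}\}$. They also require $nh^{p+1}\to\infty$. Under any tuning, their bound is therefore at least of order

$$n^{-1/2}+n^{-k/(p+1)}+m^{-k/(2k+p)}\ \ge\ N^{-s},\qquad s=\min\{1/2,\ k/(p+1)\}.$$

For $\beta\ge2$, the inequalities $\tau\le1/3$ and $8+p/k\le5/s$ give

$$r_{k,\beta}^2\le\max\{N^{-5/9},\,N^{-20k/(24k+3p)}\}\le N^{-10s/9}.$$

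Thus Theorem 1(ii) improves their bound polynomially throughout their parameter range. For example, when $k=\beta=2$, $p=8$ and $m=n$, their squared $L^2$ bound is no better than $n^{-1/6}$. Our squared uniform bound is $n^{-3/5}\log^2n$.

**Remark 2 (The five terms).** No term in (1) can be dropped. For $k=1$ and $m=n$, they strictly dominate in turn at $(\beta,p)=(2,1),(2,8),(4,12),(4,1),(8,12)$.

The second and third terms share a mechanism. An easily learned feature may reveal only the sum of two coefficients of $\rho_0$. One belongs to a narrow bump at $y_0$, and the other to a function supported far from $y_0$. If the distant coefficient is tied to rapidly oscillating features, it is hard to estimate. Its error then passes to the bump and is magnified by the bump's height.

**Remark 3 (Scope).** Our estimator differs from ReTaSA, and its repeated sample splitting is designed for the proof. We do not determine the exact logarithmic factor in the uniform rate, and we do not treat $\beta<1+1/k$.

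### 3.1 Discussion on the Weighted Empirical Risk

For any nonnegative loss $L$ and all predictors $f$ simultaneously,

$$\left|\frac1n\sum_{i=1}^n\{\widehat w(y_i)-w(y_i)\}L(f(\mathbf x_i),y_i)\right|\le\|\widehat w-w\|_\infty\,\frac1n\sum_{i=1}^nL(f(\mathbf x_i),y_i).$$

Theorem 1(ii) therefore compares the estimated training objective with the oracle objective even when the same observations produced $\widehat w$. No complexity condition on the predictors is needed.

## A PROOFS OF THEOREM 1

We first estimate $T^*T$ crudely and solve the integral equation on its leading eigenspace. We use this pilot solution to estimate the part of $w$ that the eigenspace misses. We then solve again with that part as an offset. After fixing notation, we prove six lemmas and combine them.

**Operator Notations.** Write $\mu(\mathbf x)=p_s(\mathbf x)$, $\pi(y)=p_s(y)$, $G=T^*T$ and $\nu=p/(2k)$. Unmarked norms and inner products refer to Lebesgue $L^2$, whose norm is equivalent to the weighted ones. Define

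$$Af(\mathbf x)=\int p_s(\mathbf x,y)f(y)dy,\qquad \Gamma(f,g)=\int\frac{Af\,Ag}{\mu},\qquad \gamma(y,y')=\int\frac{p_s(\mathbf x,y)p_s(\mathbf x,y')}{\mu(\mathbf x)}d\mathbf x.$$

Then $Tf=Af/\mu$ and $Aw=p_t$. The form $\Gamma$ has kernel $\gamma$, and $G$ has kernel $\gamma(y,y')/\pi(y)$. Assumption 1 gives $\|Af\|_{C^k}\lesssim\|f\|_{L^1}$ and $\|T^*g\|_{C^k}\lesssim\|g\|$. Since $G1=1$, we have $w=G^{\beta/2}v$ with $\|v\|\lesssim1$. In particular, $\|w\|_{C^k}\lesssim1$.

Let $P_\delta$ (in $\mathbf x$) and $Q_h$ (in $y$) be the orthogonal projections onto piecewise polynomials of degree at most $2k$ on grids of mesh $\delta$ and $h$. All meshes are rounded down to powers of two. For a fixed first argument, each projection kernel is supported on one cell and bounded by a constant over the cell's volume. The projections thus act on measures, are bounded in the supremum norm, and approximate $C^k$ functions to order $k$.

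**Samples.** Split each sample into a fixed number of blocks of comparable size. Each empirical quantity uses a new block unless stated otherwise. Let $\widehat Af$ be the signed measure that integrates $\psi$ to the block average of $f(y_i)\psi(\mathbf x_i)$. Let $\widehat p_t$ be the empirical measure of a target block. Since the densities are bounded,

$$\mathbb E|\langle\psi,\widehat Af-Af\rangle|^2\lesssim\|f\|^2\|\psi\|^2/n,\qquad \mathbb E\langle\psi,\widehat p_t-p_t\rangle^2\lesssim\|\psi\|^2/m.\tag{2}$$

All constants and $O_p$ statements in this section are uniform in the model, in $y_0$ and in $\beta\in[1+1/k,\bar\beta]$.

**Tuning.** Put $r=r_{k,\beta}$ and

$$\alpha=r^{2/(\beta-\tau)},\qquad\varepsilon=\alpha^{\beta/2},\qquad e_*=\alpha^{\max\{1,(\beta+2)/4\}}.$$

Then $r=\alpha^{-\tau/2}\varepsilon$, and $\alpha\to0$ as $N\to\infty$. The five terms of (1) give, in order,

$$\frac1N\le\alpha\varepsilon^2,\quad\frac1{nN}\le\alpha^{2+\nu}\varepsilon^2,\quad\frac1{n^2}\le\varepsilon^{2+\nu},\quad\frac1n\le r^{2+1/k},\quad\frac1{n^2}\le r^{2+\nu+1/(2k)}.\tag{3}$$

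Finally, form the projection estimator of $\mu$ at mesh $n^{-1/(4k+p)}$. By Bernstein's inequality and a union bound over cells, its uniform error is $O(n^{-k/(4k+p)})$ with probability tending to one. Let $\widehat\mu$ be its nearest member, in the supremum norm, of a finite $n^{-1}$-net of $\{u:\|u\|_{C^k}\le M,\ u\ge1/M\}$. We condition throughout on $\widehat\mu$, on the event $\|\widehat\mu-\mu\|_\infty\lesssim n^{-k/(4k+p)}$.

**Lemma 1.** *For $0<t\le1$,*

$$\|T^*g\|_\infty\lesssim t^{-\tau/2}(\|T^*g\|+t^{1/2}\|g\|),\qquad\|Gf\|_\infty\lesssim t^{-\tau/2}(\|Gf\|+t\|f\|).$$

*Moreover, $G$ has $O(t^{-\tau})$ eigenvalues that are at least $t$.*

*Proof.* Comparing $T^*g$ with $Q_hT^*g$ gives $\|T^*g\|_\infty\lesssim h^{-1/2}\|T^*g\|+h^k\|g\|$. Take $h=t^\tau$. The second bound follows with $g=Tf$, because $\|Tf\|^2\lesssim\|f\|\|Gf\|$.

On the span of the normalized eigenfunctions $\varphi_j$ with eigenvalue at least $t$, we obtain $\|f\|_\infty\lesssim t^{-\tau/2}\|f\|$. Hence $\sum_j\varphi_j(y)^2\lesssim t^{-\tau}$ for all $y$, and integration bounds their number. □

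In the next lemma $g$ may be vector valued, with absolute values read as Euclidean norms.

**Lemma 2.** *Let $0<e\le1$, $\sigma_1=1+\|f\|$ and $\sigma_2=1+\|g\|$. Suppose $\|Ag\|_{C^k}\lesssim1$. There are estimators $\widehat\Gamma_e$ and $\check\Gamma_e$, bilinear in $(f,g)$, with the following properties.*

*(a) If $\|Af\|_{C^k}\lesssim1$, $\sigma_1^2+\sigma_2^2\lesssim1/e$ and $\sigma_1^2\sigma_2^2\lesssim n^2e^{2+\nu}$, then*

$$\mathbb E|\widehat\Gamma_e(f,g)-\Gamma(f,g)|^2\lesssim e^2+(\sigma_1^2+\sigma_2^2)/n.$$

*(b) If $\sigma_2\lesssim1\lesssim n^2e^{2+\nu}$, then*

$$\mathbb E|\check\Gamma_e(f,g)-\Gamma(f,g)|^2\lesssim e\|Af\|_\infty^2+\|f\|^2(n^{-1}+e^{-\nu}n^{-2}).$$

*Proof.* In both cases $e\gtrsim n^{-4k/(4k+p)}$. Thus $\|\widehat\mu-\mu\|_\infty\lesssim e^{1/4}$ and $e^{-\nu/2}\lesssim n$. Use the meshes

$$\delta_1=e^{1/(4k)},\qquad\delta_2=e^{3/(8k)},\qquad\delta_3=e^{1/(2k)}.$$

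For a random function $u$, write $[u]=\sup_{\mathbf x}(\mathbb E|u(\mathbf x)|^2)^{1/2}$. Minkowski's inequality gives $[P_\delta u]\lesssim[u]$, and $[uu']\le[u][u']$ when $u$ and $u'$ are independent.

*Residuals.* From two separate blocks form $\widehat Tf=P_{\delta_1}(\widehat Af)/\widehat\mu$ and, likewise, $\widehat Tg$. Put

$$u_1=Af-\mu\widehat Tf,\qquad u_2=Ag-\mu\widehat Tg,\qquad u_3=(\widehat\mu-\mu)/\widehat\mu^2.$$

Under the hypotheses of (a), inequality (2) gives

$$[P_{\delta_1}(\widehat Af-Af)]^2\lesssim\sigma_1^2e^{-\nu/2}/n\lesssim\sigma_1e\lesssim\delta_1^{2k},$$

and similarly for $g$. Therefore $[u_i]\lesssim e^{1/4}$ and $[\widehat Tf]+[\widehat Tg]\lesssim1$.

On a $\delta_1$-cell, the $C^k$ norm of a polynomial of degree at most $2k$ is at most $C\delta_1^{-k}$ times its root mean square. Also, $P_{\delta_1}Af$ has bounded $C^k$ norm on the cell, by comparison with a Taylor polynomial of $Af$. Hence $\mathbb E\|u_i\|^2_{C^k(\mathrm{cell})}\lesssim1$. On any grid of mesh $\delta\le\delta_1$, Taylor expansion then gives

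$$u_i=t_i+s_i,\qquad[t_i]\lesssim e^{1/4},\qquad[s_i]\lesssim\delta^k,\tag{4}$$

where $t_i$ is piecewise polynomial of degree below $k$. The same holds for $u_2/\widehat\mu$.

*The estimator.* We have the exact identity

$$\Gamma(f,g)=\mathbb E_s\{g\,\widehat Tf+f\,\widehat Tg-\widehat Tf\,\widehat Tg\}+\int\frac{u_1u_2}{\widehat\mu}+\int u_1u_2u_3+\int\frac{\widehat\mu^2}{\mu}u_1u_2u_3^2.\tag{5}$$

The last term has root mean square $O(e)$, and we drop it. We estimate the first term by a block average, with mean squared error $O((\sigma_1^2+\sigma_2^2)/n)$.

Using three further blocks, let $\widehat u_1$ and $\widehat u_2$ be the empirical feature measures weighted by $f(y_i)-\widehat Tf(\mathbf x_i)$ and $g(y_i)-\widehat Tg(\mathbf x_i)$, and let $\widehat u_3=(\widehat\mu-\widehat A1)/\widehat\mu^2$. Estimate the two middle terms of (5) by

$$\int P_{\delta_3}\widehat u_1\,P_{\delta_3}(\widehat u_2/\widehat\mu)+\int\prod_{i=1}^3P_{\delta_2}\widehat u_i.\tag{6}$$

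*Approximation error.* First put $u_i$ in place of $\widehat u_i$ in (6). By orthogonality and (4), the quadratic term has root mean squared error $O(\delta_3^{2k})=O(e)$.

For the cubic term, expand $\int\prod(t_i+s_i)-\int\prod(t_i+P_{\delta_2}s_i)$. Terms with at most one remainder cancel, because each product $t_it_j$ lies in the range of $P_{\delta_2}$. The other terms have root mean square $O(e^{1/4}\delta_2^{2k})=O(e)$.

*Sampling error.* Let $\xi_i=\widehat u_i-u_i$ and $\sigma_3=1$. The three pairs $(u_i,\xi_i)$ are independent, and

$$\mathbb E|\langle\psi,\xi_i\rangle|^2\lesssim\sigma_i^2\|\psi\|^2/n,\qquad[P_\delta\xi_i]^2\lesssim\sigma_i^2\delta^{-p}/n.$$

Both bounds also hold for $\xi_2/\widehat\mu$. Expand (6) in the $\xi_i$. In each term, apply the first bound conditionally to one noise factor and the second bound to any others. Terms with one, two and three noise factors have second moments at most of order

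$$\frac{\sigma_1^2+\sigma_2^2}{n},\qquad\frac{\sigma_1^2\sigma_2^2e^{-\nu}}{n^2},\qquad\frac{\sigma_1^2\sigma_2^2e^{-3\nu/2}}{n^3},$$

respectively. The last two are $O(e^2)$, which proves (a).

For (b), replace $\widehat Tf$ by zero, so that $u_1=Af$, and omit the cubic term from (6). The last two terms of (5) and the quadratic approximation error now have root mean square $O(\|Af\|_\infty e^{1/2})$. The sampling calculation applies with $\|f\|$ in place of $\sigma_1$, since $\|Af\|_\infty\lesssim\|f\|$. □

Now fix $y_0$. Each function of $y$ below is specified almost everywhere and also at $y_0$. Its value at $y_0$ may be assigned by a separate formula, which affects no integral.

**Lemma 3.** *There are an estimate $\widehat\pi$ with values in $[1/(2M),2M]$ and an estimated finite-rank operator $\widehat G$, self-adjoint in $L^2(\widehat\pi)$, with the following property. With probability at least $0.99$, all $f$ satisfy*

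$$\|(\widehat G-G)f\|+|(\widehat G-G)f(y_0)|\lesssim e_*\|f\|,\qquad|\langle\widehat\pi f,\widehat Gf\rangle-\Gamma(f,f)|\lesssim e_*\|f\|^2.$$

*Proof.* Let $D=k+p$. We claim that

$$n^{-1}\le e_*^{2+1/k},\qquad n^{-2}\le e_*^{3+\nu+1/D}.\tag{7}$$

By (3), $n^{-1}\le\alpha^{\beta+1}$ and $n^{-2}\le\min\{\alpha^{\beta+2+\nu},\alpha^{\beta(2+\nu)/2}\}$. For $\beta\le2$, the claim follows from $\beta\ge1+1/k$. For $\beta>2$, its first part follows from $3(\beta+2)/4\le\beta+1$. For its second part, take the geometric mean of the two bounds on $n^{-2}$ with weights $(\nu+2)/(2\nu+2)$ and $\nu/(2\nu+2)$. This gives $n^{-2}\le e_*^{3+\nu+1/(\nu+1)}$, which proves (7).

For $0\le j\le D$, put $h_j=e_*^{j/(kD)}$, with the convention $Q_{h_0}=0$. For $j\ge1$, let $f_{j,y}=(Q_{h_j}-Q_{h_{j-1}})(y,\cdot)$, and let the vector $g_j$ list an orthonormal basis of the range of $Q_{h_{D+1-j}}$. Bessel's inequality gives $\|Ag_j\|_{C^k}\lesssim1$. Moreover,

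$$\|f_{j,y}\|_{L^1}\lesssim1,\quad\|f_{j,y}\|^2\lesssim h_j^{-1},\quad\|Af_{j,y}\|_\infty\lesssim h_{j-1}^k,\quad\|g_j\|^2\lesssim h_{D+1-j}^{-1}.$$

Uniformly in their arguments,

$$p_s(\mathbf x,y)=\sum_jAf_{j,y}(\mathbf x)+O(e_*),\qquad p_s(\mathbf x,y')=Ag_j(\mathbf x)^\top g_j(y')+O(h_{D+1-j}^k).$$

Since $(h_{j-1}h_{D+1-j})^k\lesssim e_*$, it follows that $\gamma(y,y')=\sum_j\Gamma(f_{j,y},g_j)^\top g_j(y')+O(e_*)$.

Replace $\Gamma$ in this sum by $\widehat\Gamma_{e_*}$, using the same blocks for all $j$ and $y$, and call the result $\widetilde\gamma$. By (7), Lemma 2(a) applies and gives

$$\sup_y\mathbb E\|\widetilde\gamma(y,\cdot)-\gamma(y,\cdot)\|^2\lesssim e_*^2.$$

Let $\widehat\gamma$ be the symmetrization of $\widetilde\gamma$, except that $\widehat\gamma(y_0,\cdot)=\widetilde\gamma(y_0,\cdot)$. Its Hilbert–Schmidt error and the $L^2$ error of its row at $y_0$ are both $O_p(e_*)$.

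Let $\widehat\pi$ be the projection estimator at mesh $n^{-\tau}$, clipped to $[1/(2M),2M]$. Its pointwise mean squared error is $O(n^{-2k/(2k+1)})=O(e_*^2)$. The operator with kernel $\widehat\gamma(y,y')/\widehat\pi(y)$ has the stated properties by Markov's inequality. □

We condition on $\widehat G$ and $\widehat\pi$, on this event. For $t\in\{\alpha,\sqrt\alpha\}$, let $V_t$ be the span of the eigenfunctions of $\widehat G$ with eigenvalue at least $\Lambda t$, where $\Lambda$ is a large constant. The eigenvalue equation determines their values at $y_0$. Let $\Pi_t$ be the $L^2(\widehat\pi)$-orthogonal projection onto $V_t$. Define

$$B_t(f,g)=\langle P_\delta Af,P_\delta Ag\rangle,\qquad\delta=t^{1/(2k)},$$

and abbreviate $B_t(f,f)$ to $B_t(f)$. For the analysis only, let $S_t$ be the $B_t$-orthogonal projection onto $V_t$, and put

$$\ell(f)=f(y_0)-(S_\alpha f)(y_0).$$

**Lemma 4.** *If $\Lambda$ is large enough, then:*

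1. *$\dim V_t\lesssim t^{-\tau}$. Each $f\in V_t$ satisfies $B_t(f)\ge t\|f\|^2$ and $|f(y_0)|\lesssim t^{-\tau/2}\|f\|$.*
2. *For all $f$, $\|(I-S_t)f\|\lesssim\|(I-\Pi_t)f\|$ and $B_t((I-S_t)f)\lesssim t\|f\|^2$.*
3. *The functional $f\mapsto\ell(f)-f(y_0)$ has norm $O(\alpha^{-\tau/2})$ on $L^2$. For each fixed $j\ge1$,*

$$|\ell(\widehat G^jf)|\lesssim\alpha^{j-\tau/2}\|f\|,\qquad|\ell(\widehat G^{j-1}(G-\widehat G)f)|\lesssim\alpha^{j-1-\tau/2}e_*\|f\|.$$

*Proof.* Recall that $e_*\le t$. On $V_t$, Lemma 3 gives $\Gamma(f,f)\ge\{\Lambda/(2M)-C\}t\|f\|^2$. The min–max principle and Lemma 1 then bound the dimension. Since $\|(I-P_\delta)Af\|^2\lesssim t\|f\|^2$, we also have $B_t(f)\ge\Gamma(f,f)/M-Ct\|f\|^2$. These constants do not involve $\Lambda$, so a large $\Lambda$ gives $B_t(f)\ge t\|f\|^2$ on $V_t$.

Lemmas 1 and 3 give

$$|\widehat Gg(y_0)|\lesssim t^{-\tau/2}(\|\widehat Gg\|+t\|g\|).\tag{8}$$

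Each $f\in V_t$ equals $\widehat Gg$ with $\|g\|\lesssim\|f\|/t$, which completes part 1.

By Lemma 3, all eigenvalues of $\widehat G$ are at least $-Ce_*$. Therefore

$$\|\widehat G^j(I-\Pi_t)\|\lesssim t^j.\tag{9}$$

For $f^\perp=(I-\Pi_t)f$, this gives $B_t(f^\perp)\lesssim\Gamma(f^\perp,f^\perp)\lesssim t\|f^\perp\|^2$. Hence $\|S_tf^\perp\|^2\le B_t(f^\perp)/t\lesssim\|f^\perp\|^2$. Part 2 follows because $(I-S_t)f=(I-S_t)f^\perp$.

Parts 1 and 2 give the first claim of part 3. Since $\ell$ vanishes on $V_\alpha$, we have $\ell(\widehat G^jf)=\ell(\widehat G^j(I-\Pi_\alpha)f)$, which (8) and (9) bound as claimed. The last inequality follows from Lemma 3, using the first claim when $j=1$ and the bound on $\ell(\widehat G^{j-1}\cdot)$ when $j\ge2$. □

Given an offset $\bar w$, take two new source blocks and a new target block. Define $\mathcal G_t(\bar w)$ as the element $f\in\bar w+V_t$ that solves the linear system

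$$\langle P_\delta\widehat A_1a,\ P_\delta(\widehat p_t-\widehat A_2f)\rangle=0\quad\text{for all }a\in V_t,\qquad\delta=t^{1/(2k)}.\tag{10}$$

If the system is singular, set $\mathcal G_t(\bar w)=\bar w$.

**Lemma 5.** *Suppose $\bar w$ is independent of these blocks and $\|\bar w\|=O_p(1)$. Then*

$$\mathcal G_t(\bar w)-w=(I-S_t)(\bar w-w)+Z,\qquad\|Z\|+|Z(y_0)|=O_p(r).$$

*Proof.* Condition on $\bar w$, with $\|\bar w\|\lesssim1$, and put $w_*=\bar w+S_t(w-\bar w)$. Let $\xi(a)$ be the left side of (10) at $f=w_*$. Its mean is $B_t(a,w-w_*)=0$. When $B_t(a)=1$, inequalities (2) and (3) and Lemma 4 give

$$\mathbb E\xi(a)^2\lesssim\frac1N+\frac{\|a\|^2B_t(w-w_*)}{n}+\frac{\|a\|^2t^{-\nu}}{nN}\lesssim t\varepsilon^2.\tag{11}$$

Take a $B_t$-orthonormal basis $a_1,\dots,a_K$ of $V_t$. Put $\xi_i=\xi(a_i)$ and $\widehat B_{ij}=\langle P_\delta\widehat A_1a_i,P_\delta\widehat A_2a_j\rangle$. Then $\mathbb E\widehat B=I$, and each entry has variance at most of order

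$$(tn)^{-1}+t^{-2-\nu}n^{-2}\lesssim\varepsilon^2.$$

So $\|\widehat B-I\|=O_p(K\varepsilon)$, while $K^{3/2}\varepsilon\lesssim\alpha^{(\beta-3\tau)/2}\to0$.

With probability tending to one, $Z=\sum_i\theta_ia_i$ with $\theta=\widehat B^{-1}\xi$. By (11), $|\xi|=O_p(\sqrt{Kt}\,\varepsilon)$, and hence $|\theta-\xi|=o_p(\sqrt t\,\varepsilon)$. It follows that $\|Z\|\le|\theta|/\sqrt t=O_p(t^{-\tau/2}\varepsilon)$.

The functional $\theta\mapsto\sum_i\theta_ia_i(y_0)$ is fixed and has norm $O(t^{-(1+\tau)/2})$. Applying (11) in its direction gives $Z(y_0)=O_p(t^{-\tau/2}\varepsilon)$. Finally, $t^{-\tau/2}\varepsilon\le r$. □

**Lemma 6.** *For a given $z$ with $\|z\|\lesssim1$, there is an estimate $U(z)$ such that, for every fixed $f\in L^2$,*

$$\|U(z)\|=O_p(1),\qquad\langle f,U(z)-Gz\rangle=O_p(\varepsilon\|f\|),\qquad\{U(z)-Gz\}(y_0)=O_p(r).$$

*The estimate does not depend on $f$.*

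*Proof.* Put $F=\pi Gz$. Then $\|F\|_{C^k}\lesssim1$ and $\langle f,F\rangle=\Gamma(f,z)$.

*Away from $y_0$.* Let $h=\varepsilon^{1/k}$, and let $(g_j)$ be an orthonormal basis of the range of $Q_h$. Using common blocks for all $j$, set $\widehat F=\sum_j\widehat\Gamma_\varepsilon(g_j,z)g_j$. By linearity, $\langle f,\widehat F\rangle=\widehat\Gamma_\varepsilon(Q_hf,z)$. Lemma 2(a) and (3) therefore give

$$\mathbb E\langle f,\widehat F-F\rangle^2\lesssim\varepsilon^2\|f\|^2,\qquad\mathbb E\|\widehat F-F\|^2\lesssim\varepsilon^2/h\lesssim1.$$

Let $\pi^\circ$ be an independent projection estimator of $\pi$ at mesh $h$. Clip it to $[1/(2M),2M]$ to obtain $\widetilde\pi$, and set $U(z)=\widehat F/\widetilde\pi$. For $\|f\|=1$,

$$\langle f,U(z)-Gz\rangle=\langle f/\widetilde\pi,\widehat F-F\rangle-\langle fF/\pi^2,\pi^\circ-\pi\rangle+O\Big(\int|f|(\pi^\circ-\pi)^2\Big).$$

The first term is $O_p(\varepsilon)$ by independence. The second has bias $O(h^k)$ and variance $O(1/n)$, so it is also $O_p(\varepsilon)$. The third has expectation $O(h^{2k}+1/(nh))=O(\varepsilon)$.

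*At $y_0$.* Let $h_0=r^{1/(2k)}$ and $h_i=2^{-i}h_0$, and define $J$ by $h_J=h_0^2$. Put $f_0=Q_{h_0}(y_0,\cdot)$ and $f_i=(Q_{h_i}-Q_{h_{i-1}})(y_0,\cdot)$. Then

$$F(y_0)=\sum_{i=0}^J\Gamma(f_i,z)+O(r),\qquad\|f_i\|^2\lesssim2^i/h_0.$$

Estimate the term $i=0$ by $\widehat\Gamma_r(f_0,z)$. By Lemma 2(a) and the last two inequalities of (3), its mean squared error is $O(r^2)$.

For $i\ge1$, use $\check\Gamma_{e_i}(f_i,z)$ with $e_i=2^{ki}r\lesssim r^{1/2}$ and common blocks for all $i$. Since $\|Af_i\|_\infty^2\lesssim2^{-2ki}r$, Lemma 2(b) and (3) bound the mean squared error by a constant times

$$r^2\{2^{-ki}+2^{i-J}+2^{i(1-p/2)}\}.$$

If $p\le2$, the last term can be omitted, because then $e_i^{-\nu}\le r^{-1/k}\le n$. In all cases the square roots of these bounds sum to $O(r)$. By Minkowski's inequality, we have estimated $F(y_0)$ with error $O_p(r)$.

Define $U(z)(y_0)$ by dividing this estimate by an independent copy of $\widehat\pi(y_0)$. The error of that copy is $O_p(n^{-k/(2k+1)})=O_p(r)$. □

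**Proof of Theorem 1(i).** Let $q=\lceil\beta/2\rceil-1$, so that $q<\beta/2\le q+1$. Write $w=z_0+w_{\rm low}$, where $z_0$ is the spectral component on eigenvalues of $G$ that are at least $\alpha$. Put $z_j=G^{-j}z_0$. Assumption 2 gives

$$\|z_j\|\lesssim1\quad(j\le q),\qquad\|z_{q+1}\|\lesssim\alpha^{\beta/2-q-1},\qquad\|w_{\rm low}\|\lesssim\varepsilon.$$

Also $w_{\rm low}=T^*g$ with $\|g\|\lesssim\alpha^{(\beta-1)/2}$, so $\|w_{\rm low}\|_\infty\lesssim r$ by Lemma 1. Telescoping gives, almost everywhere and at $y_0$,

$$z_0=\sum_{j=1}^q\widehat G^{j-1}(G-\widehat G)z_j+\widehat G^qGz_{q+1}.\tag{12}$$

*Pilot.* This step is needed only when $q\ge1$, that is, when $\beta>2$. Put $t=\sqrt\alpha$, so that $e_*=t^{\beta/2+1}$. Let $w'=\mathcal G_t(0)$ and $z_j'=\widehat G^{-j}w'$, with the inverse taken on $V_t$.

For $0\le j\le q$, the component of $z_j$ on eigenvalues below $t$ has norm $O(t^{\beta/2-j})$. The remaining component equals $G^{q+1-j}\zeta$ with $\|\zeta\|\lesssim t^{\beta/2-q-1}$. By (9), the bound $\|G^i-\widehat G^i\|\lesssim e_*$, and $e_*\le t^{q+1}$, we have $\|(I-\Pi_t)G^{q+1-j}\|\lesssim t^{q+1-j}$. Hence

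$$\|(I-\Pi_t)z_j\|\lesssim t^{\beta/2-j}.$$

Since $\varepsilon\le r\le t^{\beta/2}$, Lemmas 4 and 5 now give $\|w'-w\|=O_p(t^{\beta/2})$. Furthermore,

$$z_j'-\Pi_tz_j=\widehat G^{-j}\Pi_t(w'-\widehat G^jz_j),\qquad\|w'-\widehat G^jz_j\|\lesssim\|w'-w\|+\varepsilon+e_*.$$

We conclude that

$$\|z_j'-z_j\|=O_p(t^{\beta/2-j}),\qquad1\le j\le q.\tag{13}$$

*Final estimator.* Set

$$\bar w=\sum_{j=1}^q\widehat G^{j-1}\{U(z_j')-\widehat Gz_j'\},\qquad\widehat w(y_0)=\mathcal G_\alpha(\bar w)(y_0),$$

where $\bar w=0$ if $q=0$. By (13) and Lemma 6, $\|\bar w\|=O_p(1)$. Lemma 5 then gives $\widehat w(y_0)-w(y_0)=\ell(\bar w-w)+O_p(r)$. By (12), $\bar w-w=R_1+R_2-R_3$, where

$$\begin{aligned}
R_1&=\sum_{j=1}^q\widehat G^{j-1}\{U(z_j')-Gz_j'\},\\
R_2&=\sum_{j=1}^q\widehat G^{j-1}(G-\widehat G)(z_j'-z_j),\\
R_3&=\widehat G^qGz_{q+1}+w_{\rm low}.
\end{aligned}$$

By Lemma 4, each map $f\mapsto\ell(\widehat G^{j-1}f)$ is an $L^2$ functional of norm $O(\alpha^{-\tau/2})$, plus evaluation at $y_0$ when $j=1$. These maps and the $z_j'$ are independent of the blocks used by $U$. Lemma 6 therefore gives $\ell(R_1)=O_p(r+\alpha^{-\tau/2}\varepsilon)=O_p(r)$.

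Lemma 4, (13) and $\alpha\le t$ give

$$\ell(R_2)=O_p(\alpha^{-\tau/2}e_*t^{\beta/2-1})=O_p(\alpha^{-\tau/2}t^\beta)=O_p(r).$$

Finally, writing $G=\widehat G+(G-\widehat G)$ in $R_3$ and applying Lemma 4,

$$|\ell(R_3)|\lesssim\alpha^{q+1-\tau/2}\|z_{q+1}\|+\|w_{\rm low}\|_\infty+\alpha^{-\tau/2}\|w_{\rm low}\|\lesssim r.$$

The events on which we conditioned have probability at least $0.99-o(1)$, so a large $C$ proves (i). □

**Proof of Theorem 1(ii).** Take a grid $1+1/k=\beta_0<\beta_1<\cdots$ in $[1+1/k,\bar\beta]$ with spacing $1/\log N$. Split both samples into $L=\lceil C\log N\rceil$ groups. Dividing both sample sizes by $L$ increases (1) by a factor $O(L)$.

For each $\beta_j$ and each $y_0\in\{1/N,\dots,1\}$, take the median of the $L$ estimates from part (i). Extend these medians to a piecewise constant function $\widehat w_j$. The extension costs $O(1/N)$ because $w$ is Lipschitz, and this is negligible since $r_{k,\beta_j}\ge N^{-1/2}$.

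Let $\beta_J$ be the largest grid point not exceeding $\beta$. Because $G$ is a contraction in $L^2(\pi)$, the model belongs to $\mathcal P(k,\beta_j)$ for all $j\le J$. Hoeffding's inequality and a union bound give, with probability at least $1-N^{-2}$,

$$\|\widehat w_j-w\|_\infty\le b_j:=Cr_{k,\beta_j}\log N\qquad\text{for all }j\le J.$$

The $b_j$ are nonincreasing. Select the largest $j$ such that $\|\widehat w_j-\widehat w_i\|_\infty\le2b_i$ for all $i\le j$. On the event above, the selected index is at least $J$, so the error is at most $3b_J$.

The exponents in (1) are positive and Lipschitz in $\beta$. Hence $r_{k,\beta_J}\le r_{k,\beta}^{1-C/\log N}\lesssim r_{k,\beta}$, which completes the proof. □

## B PROOFS OF THEOREM 2 AND PROPOSITION 1

We use one family of models for all the lower bounds. Let

$$\varphi(y)=h^{-1/2}K((y-y_0)/h),$$

where $K$ is smooth and compactly supported, $\int K=0$, $\int K^2=1$ and $K(0)>0$. Let $\varphi_0,\varphi_1$ be fixed smooth orthonormal functions with mean zero that vanish near $y_0$. For small $h$, the three functions are orthonormal and $\varphi(y_0)\asymp h^{-1/2}$.

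Take three disjoint cubes in the feature space, leaving an open set unused. On the first two, place smooth bumps $\psi_1,\psi_2$, each odd about the center of its cube. Divide the third into subcubes of side $\asymp\delta$. Let $\psi_3$ be a sum of rescaled odd bumps on these subcubes, with independent uniform signs. Normalize so that $\|\psi_i\|=1$. The derivatives of $\psi_3$ of order $j$ are $O(\delta^{-j})$.

Given small mean-zero functions $g_1,g_2,g_3,\rho$ of $y$, put $w=1+\rho$ and $\theta_i=\langle g_i,\rho\rangle$. Consider the two models

$$\begin{aligned}
\text{(T)}\quad&p_s=1+\sum_i\psi_i(\mathbf x)g_i(y),&&p_t(\mathbf x)=1+\sum_i\theta_i\psi_i(\mathbf x),\\
\text{(S)}\quad&p_s=1+\sum_i\iota_i\psi_i(\mathbf x)\{g_i(y)-\theta_i\},&&p_t(\mathbf x)=1.
\end{aligned}$$

Here $\iota_i\in[1/2,1]$ solves $\iota_i^2\int\psi_i^2/(1-\iota_i^2\theta_i^2\psi_i^2)=1$. Continuity and monotonicity give a unique solution. It is unaffected by the sign of $\theta_i$ and by the random signs.

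**Lemma 7.** *Both (T) and (S) are target shift models with weight $w$ and $\pi\equiv1$. In both, $G=\sum_ig_i\otimes g_i$ on mean-zero functions.*

*Proof.* Direct integration gives $\pi\equiv1$ and $Aw=p_t$. In (T) we have $\mu\equiv1$, and the formula for $G$ is immediate. In (S), disjointness of the supports gives, for mean-zero $f$,

$$\Gamma(f,f)=\sum_i\langle g_i,f\rangle^2\,\iota_i^2\int\frac{\psi_i^2}{1-\iota_i\theta_i\psi_i}.$$

By oddness of the bumps and the choice of $\iota_i$, each coefficient equals one. □

We replace the sample sizes by independent Poisson variables with means $2n$ and $2m$. These are at least $n$ and $m$ with probability tending to one, so a testing lower bound transfers to fixed sample sizes up to $o(1)$. Write $H^2$ for the squared Hellinger distance.

**Lemma 8.** *Suppose two hypotheses have the same source density and the same target feature density outside the third cube. Inside it, suppose these densities are*

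$$1+\psi_3(\mathbf x)\{F_0(y)\pm F_1(y)\}\qquad\text{and}\qquad1\pm\theta\psi_3(\mathbf x),$$

*where $|\psi_3F_0|,|\psi_3F_1|,|\theta\psi_3|\le1/4$. Then the two laws, averaged over the signs, satisfy*

$$H^2\lesssim\delta^p\,n\|F_0\|^2\,(n\|F_1\|^2+m\theta^2).$$

*Proof.* Consider one subcube, with bump $\psi$ and sign $\sigma$. Its source process is the superposition of independent processes with intensities $2n(\frac12+\sigma\psi F_0)$ and $2n(\frac12\pm\sigma\psi F_1)$. Revealing this split can only increase the distance.

Let $U_\sigma$ be the law of the first process. Let $W_{\pm\sigma}$ be the joint law of the second process and the target points in the subcube. The mixtures $M_\pm=\frac12\sum_\sigma U_\sigma\otimes W_{\pm\sigma}$ satisfy

$$M_+-M_-=\tfrac12(U_+-U_-)\otimes(W_+-W_-),\qquad M_++M_-=\tfrac12(U_++U_-)\otimes(W_++W_-).$$

The divergence $\int(dP-dQ)^2/(dP+dQ)$ therefore factorizes. As it lies between $H^2$ and $2H^2$,

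$$H^2(M_+,M_-)\lesssim H^2(U_+,U_-)\,H^2(W_+,W_-).$$

For Poisson processes, $H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. The two factors are thus $O(\delta^pn\|F_0\|^2)$ and $O(\delta^p(n\|F_1\|^2+m\theta^2))$. Sum over the $O(\delta^{-p})$ independent subcubes. □

**Proof of Theorem 2.** For each term of (1), we construct two hypotheses with centered weights $\rho_\pm$ that do not depend on the random signs. Put $d=|\rho_+(y_0)-\rho_-(y_0)|$. An estimator with error below $d/2$ identifies the hypothesis. If $H^2$ is a small enough constant, every estimator therefore has error at least $d/2$ with probability at least $1/3$ under some model of the construction.

We fix three small constants in order. The constant $a$ ensures Assumption 1 with strict inequalities. The constant $b$ ensures $\|G^{-\beta/2}\rho_\pm\|\le R$ and $\|\rho_\pm\|_\infty\le1/2$. The constant in the choice of $\lambda$ or $h$ makes $H^2$ small. Unspecified $g_i$ are zero. For the first two terms we use (T) if $m\le n$ and (S) otherwise. For the other terms we use (S).

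*First term.* Take $\lambda=ah^{k+1/2}$, $g_2=\lambda\varphi$ and $\rho_\pm=\pm b\lambda^\beta\varphi$. Then $\|G^{-\beta/2}\rho_\pm\|=b$. The hypotheses differ only in the smaller sample, through $\theta_2=\pm b\lambda^{\beta+1}$. Thus $H^2\lesssim N\lambda^{2\beta+2}$ and $d\asymp\lambda^{\beta-\tau}$. Choose $\lambda\asymp N^{-1/(2\beta+2)}$.

*Second term.* Take $\lambda=ah^{k+1/2}=a\delta^k$ and

$$g_2=\lambda(\varphi+\varphi_0),\qquad g_3=\lambda\varphi_0,\qquad\rho_\pm=\pm b\lambda^\beta(\varphi-\varphi_0).$$

On the span of $\varphi$ and $\varphi_0$, both eigenvalues of $G$ are of order $\lambda^2$, so Assumption 2 holds. We have $\theta_2=0$ and $\theta_3=\mp b\lambda^{\beta+1}$. Lemma 8 gives $H^2\lesssim nN\lambda^{2\beta+4+p/k}$, while $d\asymp\lambda^{\beta-\tau}$. Choose $\lambda\asymp(nN)^{-1/(2\beta+4+p/k)}$.

*Third term.* For $\beta\le2$ this term is at most the second, so assume $\beta>2$. Put $g=\varphi+\varphi_0$, $\lambda=a\delta^k$ and $\kappa=\lambda^{2/\beta}=ah^{k+1/2}$. Take

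$$g_1=a\varphi_1,\qquad g_2=\kappa g,\qquad g_3=\lambda(\varphi_1\pm\varphi_0).$$

For the plus sign, let $(\vartheta,u)$ be the leading eigenpair of $\sum_ig_i\otimes g_i$, normalized by $\langle u,\varphi_1\rangle=1$. As $\lambda\to0$, we have $\vartheta\to a^2$ and $\|u-\varphi_1\|\to0$. Testing the eigenvalue equation against $g$ and $\varphi$ gives

$$(\vartheta-2\kappa^2)\langle u,g\rangle=\lambda^2\langle u,\varphi_1+\varphi_0\rangle,\qquad\vartheta\langle u,\varphi\rangle=\kappa^2\langle u,g\rangle.\tag{14}$$

Hence $\langle u,g\rangle\asymp\lambda^2$ and $\langle u,\varphi\rangle=o(\lambda^2)$.

Let $\widetilde g$ be the component of $g$ on eigenvalues at least $\kappa^2$. Since $\|(G-2\kappa^2)g\|=\sqrt2\lambda^2$, we have $\|\widetilde g-g\|\le\sqrt2\lambda^2/\kappa^2\to0$. Define

$$\rho_+=b\left(u-\frac{\langle u,g\rangle}{\langle\widetilde g,g\rangle}\widetilde g\right).$$

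Then $\theta_2=0$ and $|\langle\rho_+,\varphi\rangle|\asymp\lambda^2$. Also $\|G^{-\beta/2}\rho_+\|\lesssim b(1+\lambda^2\kappa^{-\beta})\lesssim b$.

Obtain $\rho_-$ by the reflection $(\varphi,\varphi_0,\varphi_1)\mapsto(-\varphi,-\varphi_0,\varphi_1)$. This maps the plus operator to the minus operator, and all three $\theta_i$ are the same under both hypotheses. Lemma 8 gives $H^2\lesssim n^2\lambda^{4+p/k}$, while $d\asymp\lambda^2h^{-1/2}\asymp\lambda^{2(1-\tau/\beta)}$. Choose $\lambda^2\asymp n^{-4k/(4k+p)}$.

*Fourth term.* Take $g_1=a(\varphi_1\pm h^{k+1/2}\varphi)$ and $\rho_\pm=bg_1$. This is an eigenfunction whose eigenvalue is at least $a^2$, and $\theta_1$ is the same under both hypotheses. Thus $H^2\lesssim nh^{2k+1}$ and $d\asymp h^k$. Choose $h\asymp n^{-1/(2k+1)}$.

*Fifth term.* Take $\delta=h$, $\lambda=ah^k$, $g_1=a\varphi_1$ and $g_3=\lambda(\varphi_1\pm h^{1/2}\varphi)$. The leading mean-zero eigenfunction is $\varphi_1\pm s\varphi$, where

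$$(\vartheta-\lambda^2h)s=\lambda^2h^{1/2},\qquad\vartheta\to a^2.$$

Let $\rho_\pm=b(\varphi_1\pm s\varphi)$. The $\theta_i$ agree under the two hypotheses. Lemma 8 gives $H^2\lesssim n^2h^{4k+p+1}$, while $d\asymp h^{2k}$. Choose $h\asymp n^{-2/(4k+p+1)}$.

*Injectivity.* Let $(\chi_j)_{j\ge1}$ be the cosine basis of the mean-zero functions. Place further normalized odd bumps $\psi_{3+j}$ on disjoint cubes in the unused region. Add $\eta\sum_jc_j\psi_{3+j}(\mathbf x)\chi_j(y)$ to $p_s$, with $c_j>0$ decreasing fast enough for convergence in $C^k$. The new operator is

$$G_\eta=G+\eta^2\sum_jc_j^2\chi_j\otimes\chi_j,$$

which is injective. Keep $v_0$ fixed and put $\rho_\eta=G_\eta^{\beta/2}v_0$. As $\eta\to0$, we have $\rho_\eta\to\rho$ in $L^2$. The convergence is also uniform, since these functions are bounded in $C^k$. For fixed $n$ and $m$, the laws of the data converge in total variation. A small $\eta$ therefore preserves membership in the class, the separation and the testing bound. □

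**Proof of Proposition 1.** Use (S) with $\lambda=ah^{5/2}=a\delta$, $g_1=a\varphi_1$ and $g_2=\lambda g$, where $g=\varphi+\varphi_0$.

Under the first hypothesis, take $g_3=\lambda(\varphi_1+\varphi_0)$ and $\rho=bu$, with $u$ the leading eigenfunction normalized as above. This model lies in $\mathcal P(1,4)$. Equation (14) with $\kappa=\lambda$ gives $\langle u,g\rangle\asymp\lambda^2$ and $\langle u,\varphi\rangle=o(\lambda^2)$.

Under the second hypothesis, take $g_3=0$ and $\rho=b(\varphi_1+\frac12\langle u,g\rangle g)$. Now $\varphi_1$ and $g$ are eigenfunctions with eigenvalues $a^2$ and $2\lambda^2$, so this model lies in $\mathcal P(2,2)$.

The two hypotheses have the same $\theta_1$ and $\theta_2$. Apply Lemma 8 with $\theta=0$ and $F_0=F_1=\iota_3(g_3-\theta_3)/2$, computed under the first hypothesis. It gives $H^2\lesssim n^2\lambda^{16}$. The separation is $d\asymp\lambda^2h^{-1/2}\asymp\lambda^{9/5}$. Choosing $\lambda\asymp n^{-1/8}$ gives $d\asymp n^{-9/40}$. □
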